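# A short common proof of the small-noise error expansions for CLS and PLS

Claude

*Autonomous unpublished manuscript*

Nadler and Coifman expanded the regression vectors and prediction errors of classical least squares (CLS) and partial least squares (PLS) under the linear mixture model. For $n$ samples in $p$ dimensions with noise level $\sigma$, they found a relative error term of order $\sigma^2p^2/n^2$. This paper derives these expansions by one short argument that serves both algorithms. The term in question is read off an exact identity for the bias, and no PLS iteration has to be followed. The argument also gives the constants in closed form and shows that the two algorithms share them. The error formula is proven for sub-Gaussian noise, truncated to keep the calibration non-singular, and for small $\sigma^2p/n$. For PLS it requires $n\le p$, and that one latent variable per component be needed and used. It takes the original form when $p/n\to\infty$, $\sigma^2p/n\to0$ and the noise has zero third moment. Skewed noise adds a term that cannot always be dropped.

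**KEYWORDS:** classical least squares; partial least squares; prediction error; net analyte signal; Gram matrix

## 1. INTRODUCTION

A spectroscopic calibration is usually built from a few dozen spectra, each recorded at hundreds of wavelengths. Every wavelength carries noise into the fitted regression vector, and so into every later prediction. It is therefore natural to ask how the error of the standard algorithms, CLS and PLS, depends on the number of samples $n$, the dimension $p$ and the noise level $\sigma$.

In chemometrics this question has been studied by error propagation [1], by simulation [2] and by linearization of the PLS estimator [3,4]. The work closest to ours is that of Nadler and Coifman [5]. Their main result (Theorem 2 and Corollary 1 for CLS, Theorem 4 and Corollary 2 for PLS) expands the regression vector to second order in $\sigma$. It concludes that a finite training set multiplies the limiting mean squared error by

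$$1+\frac{c_1}{n}+\frac{\sigma^2p^2}{n^2}\,(c_2+o(1)).$$

For CLS they expand an inverse matrix to second order, insert it into the regression vector, and then square and average. For PLS they sketch a separate argument that tracks the noise through the iterations. They evaluate $c_1$ and $c_2$ for a single component.

On the statistical side, exact errors are known for the classical and inverse estimators with one component [6,7]. For PLS, Cook and Forzani [8] obtained convergence rates as $n$ and $p$ grow, and References [9,10] give finite-sample bounds by perturbing Krylov spaces. These rates and bounds address a different question from the expansion above, of which we know no later proof.

In this paper we prove the CLS and PLS statements together. The simplification comes from a change of variables. In terms of the noise matrix $N$, the term $\sigma^4p^2/n^2$ of the error is of fourth order, so a direct expansion involves three orders of the regression vector. We treat $NN^T$ as a variable in its own right. The same term is then the square of a *linear* term, whose coefficient requires only the noise-free solution. PLS differs from CLS by a residual of second order in the new variables, which leaves that coefficient unchanged.

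The expansions of the regression vectors need only noise of finite variance. The error formula needs small $\sigma^2p/n$, sub-Gaussian noise and a truncation; the averages in Reference [5] likewise use truncated Gaussian noise. For PLS we keep the assumption made there on the number of latent variables, and the error formula is for $n\le p$. Section 3.3 lists three points where the original wording has to be qualified, with a counterexample for each.

Several ingredients are borrowed. The Krylov description of PLS is due to Helland [11], and PLS was computed from the Gram matrix of the samples by Rännar *et al.* [12]. Our common form for the two algorithms is a Petrov–Galerkin projection [13]. The splitting in Section A.2 is in the spirit of Wedin [14]. That many noisy co-ordinates act like a ridge penalty is known for minimum-norm regression [15].

Section 2 sets up the model, Section 3 states the results and Section 4 discusses them. The proofs are in the Appendix.

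## 2. THE CALIBRATION PROBLEM

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $|a|_\Sigma^2=a^T\Sigma a$. The first co-ordinate vector of $\mathbb R^k$ is $e$. Constants implied by $O(\cdot)$ and $\lesssim$ depend only on the $k\times k$ matrices $C,V,\Sigma$ and the number $\kappa$ defined below. They never depend on $\sigma$, $n$ or $p$.

### 2.2. The linear mixture model

A sample with concentrations $u\in\mathbb R^k$ has measured spectrum $Au+\sigma\xi$. The columns $v_1,\dots,v_k\in\mathbb R^p$ of $A$ are linearly independent. The noise co-ordinates are independent of each other and of $u$, and have a common law with mean zero and variance one. We call the noise *sub-Gaussian* if $E\exp(t\xi_1)\le\exp(\kappa^2t^2/2)$ for all real $t$. Gaussian noise and bounded noise both qualify. The matrix $\Sigma=E\{uu^T\}$ is invertible, and the quantity to be predicted is $u_1$.

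Let the rows of $U$ and $X$ be the $n$ training concentrations and spectra, each divided by $\sqrt n$. Then

$$X=UA^T+N,\qquad N=\varepsilon\Xi,\qquad \varepsilon=\sigma/\sqrt n, \tag{1}$$

where $\Xi$ is the $n\times p$ matrix of training noises. The response is $y=Ue$. As in Reference [5], $U$ has rank $k$ and is held fixed when we average over training sets. Put

$$C=U^TU,\qquad V=A^TA,\qquad L=C^{-1}U^T,\qquad Z=L\Xi,\qquad \tau=\sigma^2p/n.$$

The smallest eigenvalues of $C$ and $V$ are $\lambda_0$ and $\mu_0$. The $p$ columns of $Z$ are independent, with mean zero and covariance $LL^T=C^{-1}$. The matrix $P=UL$ projects onto the column space of $U$, and $Q=I-AV^{-1}A^T$ projects onto the orthogonal complement of that of $A$.

Finally let

$$w=V^{-1}e,\qquad r=Aw.$$

Since $r$ lies in the span of the $v_j$ and $A^Tr=e$, we have $r=v_1^\perp/\|v_1^\perp\|^2$. Here the net analyte signal $v_1^\perp$ is the part of $v_1$ orthogonal to $v_2,\dots,v_k$. On a new sample, a regression vector $q$ has mean squared error of prediction

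$$\mathrm{MSEP}(q)=|A^Tq-e|_\Sigma^2+\sigma^2\|q\|^2. \tag{2}$$

## 3. THE EXPECTED PREDICTION ERROR

### 3.1. Classical least squares

CLS estimates $A$ by $\hat A=(LX)^T$ and predicts with $\hat r=\hat A(\hat A^T\hat A)^{-1}e$. To keep the inverse under control we truncate the noise to the event

$$\Omega=\{\|PN\|\le\eta\},$$

where $\eta>0$ depends only on $C$ and $V$ and is fixed in Section A.1. For any given $\Xi$ this event holds once $\sigma$ is small.

**Theorem 1.** *Let $\hat r$ be the CLS regression vector.*

*(a) On $\Omega$,*

$$\hat r=r+\frac{\sigma}{\sqrt n}\,\phi_1+\frac{\sigma^2}{n}\,\phi_2+O(\|PN\|^3),\qquad \phi_1=QZ^Tw-AV^{-1}Zr. \tag{3}$$

*Each co-ordinate of $\phi_1$ has mean zero and variance at most $1/(\lambda_0\mu_0^2)$. The vector $\phi_2$ is quadratic in $\Xi$, and $E\|\phi_2\|\le4kp\|r\|/(\lambda_0\mu_0)$.*

*(b) If the noise is sub-Gaussian and $\tau$ is sufficiently small in terms of $C,V,\Sigma,\kappa$, then $\Pr(\Omega)=1-O(\tau)$ and*

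$$E\{\mathrm{MSEP}(\hat r)\mid\Omega\}=\frac{\sigma^2}{\|v_1^\perp\|^2}\left[1+\frac{c_1}{n}+\gamma\sigma+\frac{\sigma^2p^2}{n^2}\Big(c_2+O\big(\tfrac np+\tau\big)\Big)\right], \tag{4}$$

*where*

$$c_1=\operatorname{tr}(\Sigma C^{-1}),\qquad c_2=\|v_1^\perp\|^2\,|C^{-1}V^{-1}e|_\Sigma^2. \tag{5}$$

*The number $\gamma$ is independent of $\sigma$, is $O(\sqrt{p/n})$, and vanishes if $E\xi_1^3=0$. Equation (4) also holds with $\Omega$ replaced by any larger event on which $\hat r$ is defined and $\|\hat r\|=O(1)$.*

Part (a) is Theorem 2 of Reference [5]. To recover the normalization used there, let $v=\max_j\|v_j\|$ and $s^2=\max_jC_{jj}\ge\lambda_0$, and set $\zeta_1=\lambda_0\mu_0\phi_1/(vs)$ and $\zeta_2=\lambda_0^2\mu_0\phi_2/s^2$. The co-ordinates of $\zeta_1$ then have variance at most $v^{-2}$, and $E\|\zeta_2\|\le4kp\|r\|$.

The ratio of $\gamma\sigma$ to $\sigma^2p^2/n^2$ is $O((\sigma^2p^3/n^3)^{-1/2})$. Part (b) therefore gives the error formula of Reference [5].

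**Corollary 1.** *Fix $C,V,\Sigma$ and a sub-Gaussian noise law, and let $p/n\to\infty$ and $\tau\to0$. If either $E\xi_1^3=0$ or $\sigma^2p^3/n^3\to\infty$, then*

$$E\{\mathrm{MSEP}(\hat r)\mid\Omega\}=\frac{\sigma^2}{\|v_1^\perp\|^2}\left[1+\frac{c_1}{n}+\frac{\sigma^2p^2}{n^2}\,(c_2+o(1))\right]. \tag{6}$$

Here $n$ may stay fixed or grow. The second alternative holds automatically when $\sigma^2p^2/n^2$ is bounded away from zero.

**Example 1.** For one component, (5) gives $c_1=E\{u_1^2\}/s^2$ and $c_2=E\{u_1^2\}/(s^4\|v_1\|^2)$. These agree with the corresponding coefficients in Equation (10) of Reference [5]. For any $k$, a training set with $C=\Sigma$ has $c_1=k$.

### 3.2. Partial least squares

We use the standard description of PLS [11]. With $j$ latent variables, its regression vector minimizes $\|y-Xq\|$ over

$$q\in\operatorname{span}\{X^Ty,\ (X^TX)X^Ty,\ \dots,\ (X^TX)^{j-1}X^Ty\}. \tag{7}$$

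Reference [5] compares this vector with the minimizer $r_*$ of (2), which is the limit of PLS for an infinite training set [16]. Our proofs use only the formula for $r_*$. Setting the gradient of (2) to zero gives

$$\begin{aligned} r_*&=A(V+\sigma^2\Sigma^{-1})^{-1}e=r-\sigma^2AV^{-1}\Sigma^{-1}w+O(\sigma^4),\\ \mathrm{MSEP}(r_*)&=\sigma^2e^T(V+\sigma^2\Sigma^{-1})^{-1}e=\sigma^2\|r\|^2\,(1+O(\sigma^2)). \end{aligned}\tag{8}$$

**Theorem 2.** *Assume, as in Reference [5], that PLS needs $k$ latent variables to reach zero error on the noise-free training set. Let $\hat r$ be the PLS vector with $k$ latent variables, and let $\Omega=\{\|N\|\le\eta\}$.*

*(a) On $\Omega$, expansion (3) holds with the same $\phi_1$ and with remainder $O(\|N\|^3)$. The vector $\phi_2$ is quadratic in $\Xi$, and each of its co-ordinates has mean absolute value $O(p+n)$.*

*(b) If $n\le p$, then Theorem 1(b) holds for PLS with the same $c_1$ and $c_2$. The prefactor in (4) may be replaced by $\mathrm{MSEP}(r_*)$.*

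By (8), the expansion in (a) can be centered at $r_*$ instead of $r$. This adds $O(\sigma^4)$ to the remainder and the non-random vector $nAV^{-1}\Sigma^{-1}w$ to $\phi_2$. The co-ordinates of $\phi_2$ remain $O(p)$ for $n\le p$, which gives Theorem 4 of Reference [5]. Part (b) gives its corollary.

**Corollary 2.** *Under the assumptions of Theorem 2 and Corollary 1, PLS satisfies*

$$E\{\mathrm{MSEP}(\hat r)\mid\Omega\}=\mathrm{MSEP}(r_*)\left[1+\frac{c_1}{n}+c_2\,\frac{\sigma^2p^2}{n^2}\,(1+o(1))\right].$$

### 3.3. Scope of the results

#### 3.3.1. The regime and the truncation

The corollaries in Reference [5] do not specify the limit meant by $o(1)$. We have taken it from the one-component calculation in that paper, whose Section A.2 truncates the noise and assumes that $\tau$ is small. The resulting formula contains a term of order $\sigma^2p/n$, which is negligible beside $\sigma^2p^2/n^2$ only when $p/n\to\infty$.

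Some truncation is unavoidable in general. Take one component with unit concentrations, noise equal to $\pm1$ and $v_1=\sigma(1,\dots,1)^T$. Then all training spectra vanish with positive probability. If instead the noise law is already truncated so that $\hat r$ is always $O(1)$, the last sentence of Theorem 1 removes the conditioning.

#### 3.3.2. Three qualifications of the original wording

*Skewed noise.* Let $n=k=1$, $U=\Sigma=1$ and $v_1=p^{-1/2}(1,\dots,1)^T$. Equation (16) below gives $\gamma=2\sqrt p\,E\xi_1^3+O(1)$. Hence (6) fails if $E\xi_1^3\ne0$ and $\sigma^2p^3$ stays bounded, and the last hypothesis of Corollary 1 cannot be omitted.

*Unit variance.* In the original PLS theorem the co-ordinates of the linear term have unit variance after a common scaling. This must be read as bounded variance, as in the CLS theorem. If the $v_j$ are the first $k$ co-ordinate vectors, the first $k$ variances in $\phi_1$ are the diagonal entries of $C^{-1}$, which need not be equal.

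*Many samples.* For PLS the bound $O(p+n)$ cannot be replaced by $O(p)$ when $n\gg p$. If $p=k=1$ and $A=1$, then $\hat r=X^Ty/X^TX$. Centered at $r_*$, it has $\phi_2=n/\Sigma-\|\Xi\|^2/C+O(Z^2)$, whose mean is of order $n$ when $C\ne\Sigma$.

## 4. SUMMARY AND DISCUSSION

CLS and PLS both solve $XX^T\alpha=y$ approximately on a $k$-dimensional subspace, and without noise the two subspaces coincide. Noise adds $\tau I$ to $XX^T$ on average. The resulting bias is $-\tau C^{-1}V^{-1}e$ to first order, and its square is the $p^2/n^2$ term of Nadler and Coifman.

Under the assumptions of Corollary 2, the two algorithms therefore share both constants for any number of components. This is consistent with their similar performance in simulations [2,5]. Formula (5) also shows how the design enters: the $1/n$ term contains $C^{-1}$ once and the $p^2/n^2$ term contains it twice. The expansions do not cover large $\tau$, or PLS with a number of latent variables other than $k$.

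## APPENDIX

CLS uses the data only through $LX$, and $LP=L$. For CLS we may therefore replace $\Xi$ by $PΞ$ without changing $Z$ or $\hat r$, and we do so throughout. Then $\Omega=\{\|N\|\le\eta\}$ for both algorithms. Sections A.2 and A.3 both rest on Section A.1 and are independent of each other.

### A.1. A common form for CLS and PLS

Let $G=XX^T$. Both regression vectors can be written as

$$\hat r=X^T\alpha,\qquad \alpha=\alpha(G)=K(W^TGK)^{-1}W^Ty. \tag{9}$$

For CLS, substituting $\hat A=X^TUC^{-1}$ gives (9) with $K=W=U$. For PLS, the normal equations on the space (7) give (9) with $K=(y,Gy,\dots,G^{k-1}y)$ and $W=GK$.

Without noise, $G$ equals $G_0=UVU^T$, and $G_0U=UVC$. At $G_0$ we thus have $K_0=UM$ and $W_0=UM'$, where $M=M'=I$ for CLS, while for PLS

$$M=(e,\ VCe,\ \dots,\ (VC)^{k-1}e),\qquad M'=VCM.$$

These matrices are invertible. Otherwise the vectors $(VC)^ie$ would span a space of dimension $j<k$, mapped onto itself by $VC$. Then $y$ would be a combination of $G_0y,\dots,G_0^jy$, and $j$ latent variables would suffice.

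**Lemma.** *On a ball about $G_0$ whose radius depends only on $C$ and $V$, the function $\alpha$ and its first four derivatives are $O(1)$. Moreover,*

$$\alpha(G_0)=L^Tw,\qquad \rho:=L(G\alpha-y)=O(\|G-G_0\|^2).$$

*For CLS, $\rho=0$.*

*Proof.* Formula (9) is built from $G$ and $U$ by products and one inversion, and $\|U\|^2=\|C\|$. At $G_0$ the inverted matrix is $M'^TCVCM$, which is invertible and depends only on $C$ and $V$. This proves the first assertion, and gives $\alpha(G_0)=U(CVC)^{-1}Ce=L^Tw$.

The residual $d=G\alpha-y$ therefore vanishes at $G_0$. By (9), $W^Td=0$ for every $G$ in the ball. Hence

$$M'^TC\rho=W_0^Td=(W_0-W)^Td.$$

Both factors on the right are $O(\|G-G_0\|)$, and for CLS the first is zero. ∎

Now put $B=NA$ and $H=NN^T$. By (1),

$$G=G_0+BU^T+UB^T+H.$$

Fix $\eta\le1$ so that $G$ lies in the ball of the lemma whenever $\|B\|\le\|V\|^{1/2}\eta$ and $\|H\|\le\eta^2$. Both inequalities hold on $\Omega$.

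Since $G\alpha=X\hat r$, $LX=A^T+LN$ and $Ly=e$, the definition of $\rho$ gives the exact identity

$$A^T\hat r-e=\rho-LN\hat r=\rho-L(BU^T+H)\alpha. \tag{10}$$

### A.2. Proofs of Theorems 1(a) and 2(a)

By the lemma, $\hat r$ has bounded third derivatives as a function of $N$ on $\|N\|\le\eta$. Taylor's theorem gives an expansion of the form (3), with $\phi_1$ linear and $\phi_2$ quadratic in $\Xi$. To identify the coefficients, split $\hat r=AV^{-1}A^T\hat r+Q\hat r$ and use (10):

$$\hat r=r+AV^{-1}(\rho-\varepsilon Z\hat r)+\varepsilon Q\Xi^T\alpha.$$

At $\varepsilon=0$ we have $dG/d\varepsilon=O(\|\Xi A\|)$. The lemma thus gives $\alpha=L^Tw+\varepsilon\alpha_1+\cdots$ and $\rho=\varepsilon^2\rho_2+\cdots$, with $\|\alpha_1\|\lesssim\|\Xi A\|$ and $\|\rho_2\|\lesssim\|\Xi A\|^2$. Comparing powers of $\varepsilon$ yields the stated $\phi_1$, and

$$\phi_2=Q\Xi^T\alpha_1+AV^{-1}(\rho_2-Z\phi_1). \tag{11}$$

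For the bounds, note that $\|r\|\le\|AV^{-1}\|=\mu_0^{-1/2}$, that $\|w\|\le\mu_0^{-1/2}\|r\|$, and that $E\|Z\|^2\le kp/\lambda_0$.

For a unit vector $t$,

$$t^T\phi_1=w^TZ\,Qt-(V^{-1}A^Tt)^TZ\,r.$$

The two terms have mean zero and are uncorrelated, because $Qt\perp r$. Their variances are at most $\|Qt\|^2/(\lambda_0\mu_0^2)$ and $\|(I-Q)t\|^2/(\lambda_0\mu_0^2)$, which add up to the stated bound.

For PLS, (11) gives $|t^T\phi_2|\lesssim\|\Xi Qt\|^2+\|\Xi A\|^2+\|Z\|^2$. This has mean $O(n+p)$, since $E\|\Xi x\|^2=n\|x\|^2$ for fixed $x$.

For CLS, $\rho_2=0$, and differentiating $\alpha=L^T(\hat A^T\hat A)^{-1}e$ gives $\alpha_1=-L^TV^{-1}(Zr+A^TZ^Tw)$. Each of the two terms of (11) then has norm at most $2\|Z\|^2\|r\|/\mu_0$, and taking means completes the proof. ∎

### A.3. Proofs of Theorems 1(b) and 2(b)

#### A.3.1. Expansion

Let $\delta=\|B\|$ and $h=\|H\|=\|N\|^2$, so that $\delta^2\lesssim h$. Regard $B$ and $H$ as free variables. By the lemma, the last expression in (10) is a smooth function $b(B,H)$ that vanishes at the origin and has linear part

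$$\ell=-L(Bw+HL^Tw)=-\varepsilon Zr-\varepsilon^2ZZ^Tw. \tag{12}$$

The Taylor expansion of $|b|_\Sigma^2$ therefore starts with $|\ell|_\Sigma^2$. Let $f(B)$ be the part of its cubic term that does not involve $H$. The rest of the cubic term is $O(h(\delta+h)^2)$ and the remainder is $O((\delta+h)^4)$. On $\Omega$ both are $O(\delta^2h+h^3)$.

Likewise $\|\hat r\|^2=\alpha^TG\alpha=\|r\|^2+g(B)+O(h)$, with $g$ linear. By (2),

$$\mathrm{MSEP}(\hat r)\,1_\Omega=\sigma^2\|r\|^2+|\ell|_\Sigma^2+\sigma^2g(B)+f(B)+O(\sigma^2h+\delta^2h+h^3). \tag{13}$$

This also holds off $\Omega$. There $1+\delta\lesssim h$, so the error term absorbs every other term on the right. It also absorbs $\mathrm{MSEP}(\hat r)$ wherever $\|\hat r\|=O(1)$, which allows $\Omega$ to be enlarged as stated.

#### A.3.2. Averaging

We need two moment bounds:

$$E\delta^6\lesssim\sigma^6,\qquad Eh^3\lesssim\tau^3. \tag{14}$$

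A linear combination of the noises whose coefficient vector has norm $O(1)$ is sub-Gaussian, so its sixth moment is $O(1)$. By Minkowski's inequality, a sum of $j$ squares of such combinations has third moment $O(j^3)$. Applied to the $nk$ entries of $\Xi A$, this gives the first bound. Applied to the $kp$ entries of $Z$, it gives the second for CLS, where $N=\varepsilon UZ$.

For PLS the second bound follows from $n\le p$ and the standard norm estimate for a matrix with independent centered sub-Gaussian entries [17, Theorem 4.4.5]: for an absolute constant $c$ and all $t>0$,

$$\Pr\{\|\Xi\|>c\kappa(\sqrt n+\sqrt p+t)\}\le2\exp(-t^2).$$

By (14) and Hölder's inequality, the error term in (13) has mean $O(\sigma^2\tau+\tau^3)$. The linear term $g(B)$ has mean zero. Since the columns of $Z$ are independent, with covariance $C^{-1}$ and bounded fourth moments,

$$E|\varepsilon Zr|_\Sigma^2=\frac{\sigma^2}{n}\|r\|^2\operatorname{tr}(\Sigma C^{-1}),\qquad E|\varepsilon^2ZZ^Tw|_\Sigma^2=\tau^2|C^{-1}w|_\Sigma^2+O(\varepsilon^4p). \tag{15}$$

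The second formula is a squared mean plus the variance of a sum of $p$ independent terms, and $\varepsilon^4p\le\sigma^2\tau$.

What remains is $f(B)$ and the cross term of $|\ell|_\Sigma^2$. Define $\gamma$ by

$$\gamma\sigma^3\|r\|^2=E\{f(B)+2\varepsilon^3(Zr)^T\Sigma ZZ^Tw\}. \tag{16}$$

The expression in braces is $\sigma^3$ times a cubic form in independent centered variables. Thus $\gamma$ does not depend on $\sigma$, and it vanishes when $E\xi_1^3=0$. In general $E|f(B)|\lesssim E\{\delta^2\sqrt h\}\lesssim\sigma^2\sqrt\tau$. The mean of the cross term is a covariance, so by Cauchy–Schwarz it is $O(\varepsilon^3\sqrt p)=O(\sigma^2\sqrt\tau)$. Hence $\gamma=O(\sqrt{p/n})$.

Collecting terms,

$$E\{\mathrm{MSEP}(\hat r)\,1_\Omega\}=\sigma^2\|r\|^2\Big(1+\frac{c_1}{n}+\gamma\sigma\Big)+\tau^2|C^{-1}w|_\Sigma^2+O(\sigma^2\tau+\tau^3).$$

Since $\|r\|=1/\|v_1^\perp\|$ and $\sigma^2\tau=\tau^2n/p$, this is the right-hand side of (4). It is $O(\sigma^2+\tau^2)$, so multiplying it by $1+O(\tau)$ changes only the error term. Markov's inequality gives $\Pr(\Omega)\ge1-Eh/\eta^2=1-O(\tau)$, and we may therefore divide by $\Pr(\Omega)$. For PLS we have $\sigma^2\le\tau$, so by (8) we may also replace the prefactor by $\mathrm{MSEP}(r_*)$. ∎
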